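# Breaking the Spectral Barrier for Current Flow Group Closeness Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The current flow closeness centrality (CFCC) of a node group $S$ in an $n$-node graph with Laplacian $L$ is $n/\mathrm{Tr}(L_{-S}^{-1})$. We study its maximization subject to $|S|=k$. We give a randomized algorithm, running in polynomial time in real arithmetic, that returns exactly $k$ nodes with CFCC within a factor $2-c$ of the optimum. It applies to every connected weighted graph and every $k$. The constant $c>0$ is absolute but very small. No comparison with the eigenvalue lower bound on the trace can give a factor below $2$. We pass this barrier with a $(1+\epsilon)$-approximation for the instances on which that bound is tight to within a factor $1+\delta(\epsilon)$. Without such a condition, no polynomial-time approximation scheme exists unless $\mathrm P=\mathrm{NP}$.

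**Index Terms**—group centrality, effective resistance, approximation algorithms, determinantal sampling.

## I. Introduction

A recurring task in network analysis is to choose a few nodes from which the whole network is easy to reach. When all paths matter, the natural distance is effective resistance, and the resulting score is the group CFCC of Li *et al.* [1]. Maximizing it over groups of size $k$, a problem called CFCM, amounts to minimizing $f(S)=\mathrm{Tr}(L_{-S}^{-1})$. The same function measures the error of a noisy consensus network with leaders $S$ [3], and the Nyström error for an inverse Laplacian [4].

CFCM is NP-hard [1]. Li *et al.* implement the greedy rule with a Laplacian solver, and Xia and Zhang [2] accelerate it with spanning forests and Schur complements. Their factor $1-\frac{k}{k-1}\frac1{\mathrm e}-\epsilon$ concerns the decrease of $f$ from its best single-node value. It does not bound the centrality, which the greedy rule can miss by a factor $\Omega(n)$. For an exact budget, the best multiplicative factor that we can draw from published work is $k$, through column subset selection [6], [7].

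Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. By interlacing, the minimum $\mathrm{OPT}$ of $f$ is at least
$$\Lambda=\sum_{i>k}\lambda_i^{-1}.$$
A short calculation shows that a determinantal sample has expected cost at most $2\Lambda$. We take this as our baseline. Comparison with $\Lambda$ can give nothing better, because $\mathrm{OPT}/\Lambda$ can approach $2$.

To go further, we must find a good group whenever $\mathrm{OPT}$ is close to $\Lambda$. The first $k$ eigenvectors do not reveal one. On a star with $k=1$, the first eigenvector is constant, although the center is almost twice as good as a leaf. If $\lambda_k=\lambda_{k+1}$, the span of these eigenvectors is not even determined.

**Contributions.** Our main tool rounds a subspace to a node set of the same dimension, while nearly preserving every group that the subspace nearly contains. Alternating this rounding with approximate intersection gives a set that nearly spans an unknown optimal group. Two deletion lemmas then restore the budget. We obtain the following results.

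- For all connected weighted graphs and all $k$, CFCM has a randomized polynomial-time $(2-c)$-approximation, for an absolute constant $c>0$ (Theorem IV.5).
- For each $\epsilon>0$ there is a $\delta>0$ such that, whenever $\mathrm{OPT}\le(1+\delta)\Lambda$, we find a group of size $k$ and cost at most $(1+\epsilon)\Lambda$ in randomized polynomial time (Theorem IV.4). No eigenvalue gap or bound on $k$ is needed.
- CFCM is APX-hard (Theorem V.2), so the spectral condition cannot simply be dropped.

These results concern approximability. Our constants $c$ and $\delta$ are far too small for practical use, and the running time is not nearly linear.

## II. Preliminaries

### A. Notations

The matrix $M_{-S}$ is $M$ without the rows and columns in $S$, and $M_{ST}$ is its block with rows $S$ and columns $T$. For symmetric $M$, the matrix $(M)_+$ is obtained by setting the negative eigenvalues to zero. Projections are orthogonal, and $P^\perp=I-P$. We write $S-s$ for $S\setminus\{s\}$. The constant in $O_\gamma(\cdot)$ depends only on $\gamma$.

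Running times count exact real operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

### B. Group Centrality and Its Maximization

Throughout, $G=(V,E)$ is a connected undirected graph with positive edge weights and Laplacian $L$, and $1\le k<n$.

**Definition II.1 (CFCM [1]).** Find a set $S$ of size $k$ that maximizes $C(S)=n/f(S)$. A set of size $k$ is an *$a$-approximation* if $f(S)\le a\cdot\mathrm{OPT}$, that is, if its CFCC is at least $1/a$ times the maximum.

### C. Resistance Distance and Schur Complement

Call a symmetric positive definite matrix *SDDM* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Its principal submatrices have entrywise nonnegative inverses. Let $B$ be such a matrix. We will use $B=L+tI$ and $B=I+L/q$. Its energy is
$$\mathcal E(\psi)=\psi^\top B\psi=\sum_{u<v}|B_{uv}|(\psi_u-\psi_v)^2+\sum_u(B\mathbf 1)_u\psi_u^2 .$$

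| Notation | Description |
|---|---|
| $K$ | $B^{-1}$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$ |
| $\tau_j$ | $\sum_{i>j}\kappa_i$ |
| $x_u$ | column $u$ of $K^{1/2}$, so that $\sum_u x_ux_u^\top=K$ |
| $P_S$ | the projection onto $\mathrm{span}\{x_s:s\in S\}$ |
| $R(u,S)$ | $\Vert P_S^\perp x_u\Vert^2$, equal to $(B_{-S}^{-1})_{uu}$ for $u\notin S$ |
| $g(S)$ | $\mathrm{Tr}(B_{-S}^{-1})=\mathrm{Tr}(KP_S^\perp)$ |

By interlacing, the $j$-th largest eigenvalue of $B_{-S}^{-1}$ is at least $\kappa_{|S|+j}$.

The Schur complement of $B$ onto $S$ is $A_S=(K_{SS})^{-1}$. Put $H=K_{VS}A_S$. By block inversion, the rows of $H$ in $S$ form the identity and the other rows form $-B_{-S}^{-1}B_{V\setminus S,S}$. Thus $H$ is nonnegative with row sums at most $1$, and
$$P_Sx_u=\sum_{s\in S}H_{us}x_s,\qquad H^\top BH=A_S,\qquad A_S\mathbf 1=H^\top B\mathbf 1. \tag{1}$$
The matrix $A_S$ is again SDDM, and $(A_S)_{ss}=1/R(s,S-s)$. Diagonal dominance gives $A_S\preceq2\,\mathrm{diag}(A_S)$. Inverting, we obtain for all real coefficients $\xi_s$
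$$\sum_{s\in S}\xi_s^2\,R(s,S-s)\le2\Big\Vert\sum_{s\in S}\xi_sx_s\Big\Vert^2. \tag{2}$$

For $s\in S$, write $P_S-P_{S-s}=z_sz_s^\top$ with $z_s$ a unit vector. If $P_Sy=\sum_s\xi_sx_s$, then
$$\langle y,z_s\rangle^2=\xi_s^2\,R(s,S-s). \tag{3}$$

### D. Spanning Forests

Fix $S$ and $q>0$. Draw $Y\subseteq V\setminus S$ with probability proportional to $q^{|Y|}\det L_{-(S\cup Y)}$. By the matrix-tree theorem, $Y$ is the set of additional roots of a random spanning forest whose roots include $S$. This process is determinantal [8], so it can be sampled in polynomial time [9].

**Lemma II.2.** The set $S\cup Y$ is nonempty with probability one, and
$$\mathbb E f(S\cup Y)\le\mathrm{Tr}\big((L_{-S}+qI)^{-1}\big)=q^{-1}\,\mathbb E|Y|.$$

*Proof.* The first claim follows from $\det L=0$. The normalizing constant is $Z(q)=\det(L_{-S}+qI)$. Both the trace and $q^{-1}\mathbb E|Y|$ equal $Z'(q)/Z(q)$. Moreover,
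$$Z'(q)=\sum_Yq^{|Y|}\sum_{u\notin S\cup Y}\det L_{-(S\cup Y\cup\{u\})}.$$
By Cramer's rule, the inner sum is $f(S\cup Y)\det L_{-(S\cup Y)}$ when $S\cup Y\ne\varnothing$. Otherwise it is nonnegative. ∎

### E. Existing Methods

**Algorithm design.** The methods of [1], [2] start from a nearly best single node and repeatedly add a node of nearly largest marginal gain.

**Performance discussion.** Take two cliques of size $N$, and join one node of each to a new middle node. For $k=2$, exact greedy selection takes the middle node first. One clique then receives no selected node, so $f\ge N$. The two neighbors of the middle node have $f<5$. More accurate marginal gains therefore cannot yield a constant factor.

## III. Algorithm Based on Determinantal Sampling

We first bound a weighted sum of resistances (Lemma III.1), and then all resistances at once (Lemma III.2). Finally we show that the resulting procedure preserves groups that it does not know (Lemma III.3).

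### A. Bounding a Weighted Sum of Resistances

Given node weights $w>0$ and an integer $d$, let $W=\mathrm{diag}(w)$. Let the columns of $U$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $K_w=W^{1/2}KW^{1/2}$. The procedure **Sample**$(w,d)$ draws a $d$-set $S$ with probability $\det(U_S)^2$, where $U_S$ consists of the rows in $S$.

This distribution comes from column subset selection [10], [11], where it loses a factor $d+1$ for general matrices. Inequality (2) gives a better bound.

**Lemma III.1.** For every projection $\Pi$ of rank $d$,
$$\mathbb E\sum_uw_uR(u,S)\le2\sum_uw_u\Vert\Pi^\perp x_u\Vert^2 .$$

*Proof.* For $|X|=d+1$, define $c^X\in\mathbb R^n$ by $\langle c^X,y\rangle=\det([U\ y]_X)$. It is supported on $X$, and $(c^X_u)^2=\det(U_{X-u})^2$. The Cauchy–Binet formula gives
$$\sum_X\langle c^X,y\rangle^2=\det\big([U\ y]^\top[U\ y]\big)=y^\top(I-UU^\top)y .$$
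Applying (2) on each $X$,
$$\mathbb E\sum_uw_uR(u,S)=\sum_X\sum_{u\in X}w_u(c_u^X)^2R(u,X-u)\le2\sum_X(c^X)^\top K_wc^X=2\,\mathrm{Tr}\big(K_w(I-UU^\top)\big).$$
By the Eckart–Young theorem, the last trace is the minimum of $\sum_uw_u\Vert\Pi^\perp x_u\Vert^2$ over projections of rank $d$. ∎

Take $w=\mathbf 1$, $d=k$ and $B=L+tI$. Then $U$ can be taken to be the first $k$ eigenvectors of $L$ for every $t$. Letting $t\to0$ gives the baseline
$$\mathbb Ef(S)\le2\Lambda. \tag{4}$$

### B. Algorithm Design and Analyses

In this subsection $B=I+L/q$, so $K\preceq I$ and $B\mathbf 1=\mathbf 1$.

> **Algorithm 1: Round$(\Pi,\zeta)$**
> 1. Set $N=\lceil9n^2\zeta^{-2}\ln n\rceil$.
> 2. For $i=1,\dots,N$:
>    - Let $w^i$ be the probability vector with $w^i_u\propto\exp\big(\sqrt{\ln n/N}\sum_{j<i}p^j_u\big)$.
>    - Draw $S_i=\textbf{Sample}(w^i,\mathrm{rank}\,\Pi)$.
>    - Set $p^i_u=R(u,S_i)-2\Vert\Pi^\perp x_u\Vert^2$ for all $u$.
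> 3. Return a uniformly random $S_i$.

**Lemma III.2.** The output has size $\mathrm{rank}\,\Pi$, and every node $u$ satisfies
$$\mathbb ER(u,S)\le2\Vert\Pi^\perp x_u\Vert^2+\zeta/n.$$

*Proof.* The payoffs lie in $[-2,1]$. For any such sequence, the regret bound for exponential weights [12, Theorem 2.2] gives
$$\sum_ip^i_u\le\sum_i\langle w^i,p^i\rangle+3\sqrt{N\ln n}.$$
By Lemma III.1, each $\langle w^i,p^i\rangle$ has nonpositive expectation. Take expectations and divide by $N$. ∎

For a group $T$, define
$$D_T(P)=\mathrm{Tr}(P_TP^\perp),\qquad \Phi_T(S)=\mathrm{Tr}(P_TKP_TP_S^\perp).$$
The first quantity measures how much of the span of $T$ lies outside a subspace. The second controls the loss from using $S$ in place of $T$. Indeed, for $0\preceq M\preceq K$, split $M^{1/2}=P_T^\perp M^{1/2}+P_TM^{1/2}$. The triangle inequality for the Frobenius norm gives
$$\sqrt{\mathrm{Tr}(MP_S^\perp)}\le\sqrt{\mathrm{Tr}(MP_T^\perp)}+\sqrt{\Phi_T(S)}. \tag{5}$$

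**Lemma III.3.** For every fixed group $T$, the set $S=\textbf{Round}(\Pi,\zeta)$ satisfies
$$\mathbb E\,\Phi_T(S)\le2D_T(\Pi)+\zeta .$$

*Proof.* Let $H$ be the matrix in (1) for $T$. Put $\mu=H^\top\mathbf 1\ge0$ and $Q=\sum_{t\in T}\mu_tx_tx_t^\top$. We claim that
$$P_TKP_T\preceq Q\preceq P_T .$$
Given $y$, let $\psi_t=\langle y,x_t\rangle$ for $t\in T$. By (1) and the Cauchy–Schwarz inequality,
$$y^\top P_TKP_Ty=\sum_u(H\psi)_u^2\le\sum_t\mu_t\psi_t^2=y^\top Qy.$$
Since $B\mathbf 1=\mathbf 1$, equation (1) also gives $A_T\mathbf 1=\mu$. Hence $A_T-\mathrm{diag}(\mu)$ is a Laplacian, and $y^\top Qy\le\psi^\top A_T\psi=\Vert P_Ty\Vert^2$. This proves the claim.

As $\sum_t\mu_t\le n$, Lemma III.2 now yields
$$\mathbb E\,\Phi_T(S)\le\sum_t\mu_t\,\mathbb ER(t,S)\le2\,\mathrm{Tr}(Q\Pi^\perp)+\zeta\le2D_T(\Pi)+\zeta.\qquad∎$$

The factor $2$ now multiplies an error term, which is small when $\Pi$ nearly contains $T$.

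## IV. Algorithm Based on Subspace Intersection

This section begins with two ways to delete a node cheaply (Lemmas IV.1 and IV.2). We then solve the problem for $I+L/q$ with a small budget overrun (Lemma IV.3). A random spanning forest transfers the solution to $L$, and further deletions remove the overrun.

### A. Deleting Nodes

Here $B$ is any SDDM matrix. The first lemma compares $S$ with a smaller group.

**Lemma IV.1.** Let $|S|>|T|$ and $M\succeq0$. Some $s\in S$ satisfies
$$\mathrm{Tr}(MP_{S-s}^\perp)-\mathrm{Tr}(MP_S^\perp)\le\frac{4\big(\mathrm{Tr}(MP_S^\perp)+\mathrm{Tr}(MP_T^\perp)\big)}{|S|-|T|}.$$

*Proof.* The left side is $z_s^\top Mz_s$. Put $X=S\cup T$, $S'=S\setminus T$ and $T'=T\setminus S$. For $s\in S'$, let $\rho_s=R(s,X-s)/R(s,S-s)$.

For such $s$, the vectors $P_Sy$ and $P_Sy-P_Ty$ have the same coefficient on $x_s$. By (3), and by (2) applied on $X$,
$$\sum_{s\in S'}\rho_s\langle y,z_s\rangle^2\le2\Vert P_Sy-P_Ty\Vert^2\le4\Vert P_S^\perp y\Vert^2+4\Vert P_T^\perp y\Vert^2 .$$
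Sum this over the columns $y$ of $M^{1/2}$. It remains to show that $\sum_s\rho_s\ge|S|-|T|$.

Write $A=A_X$ and $F=A_{S'T'}(A_{T'T'})^{-1}A_{T'S'}$. Eliminating $T'$ from $A$ gives $A_S$, so $\rho_s=1-F_{ss}/A_{ss}$ and $0\preceq F\preceq A_{S'S'}$. Both $F$ and $(A_{S'S'})^{-1}$ are entrywise nonnegative, and the latter has diagonal entries at least $1/A_{ss}$. Therefore
$$\sum_{s\in S'}\frac{F_{ss}}{A_{ss}}\le\mathrm{Tr}\big((A_{S'S'})^{-1}F\big)\le\mathrm{rank}\,F\le|T'| .$$
Thus $\sum_s\rho_s\ge|S'|-|T'|=|S|-|T|$. ∎

The second lemma compares $S$ with the spectrum. It uses disjointly supported test functions, as in the easy direction of the higher-order Cheeger inequality [13].

**Lemma IV.2.** Let $1\le i\le|S|$ and $\vartheta\ge\kappa_{|S|-i+1}$. Some $s\in S$ satisfies
$$g(S-s)-g(S)\le18\vartheta+\frac{40\,(g(S)-\tau_{|S|})}{i}.$$

*Proof.* Let $h_s$ be column $s$ of $H$, and put $a_s=\mathcal E(h_s)=(A_S)_{ss}$. By (1) and (3), the left side is $\Vert h_s\Vert^2/a_s$.

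The functions $b_s=\max(2h_s-1,0)$ are nonzero and have disjoint supports. Also $\mathcal E(b_s)\le4a_s$. An edge meets at most two supports, so for all real $\xi_s$,
$$\mathcal E\Big(\sum_s\xi_sb_s\Big)\le8\sum_s\xi_s^2a_s. \tag{6}$$
If $|S|-i+1$ nodes had $\Vert b_s\Vert^2>8\vartheta a_s$, the Courant–Fischer theorem would give $\kappa_{|S|-i+1}>\vartheta$. Hence there is a set $J$ of $i$ nodes with $\Vert b_s\Vert^2\le8\vartheta a_s$.

Put $\varphi_s=(h_s-b_s)/\sqrt{a_s}=\min(h_s,1-h_s)/\sqrt{a_s}$. This function vanishes on $S$ and has energy at most $1$. By (6) and $A_S\preceq2\,\mathrm{diag}(A_S)$,
$$\mathcal E\Big(\sum_s\xi_s\varphi_s\Big)\le20\sum_s\xi_s^2.$$
View each $\varphi_s$ as a vector on $V\setminus S$, and set $\Gamma=\sum_{s\in J}B_{-S}^{1/2}\varphi_s\varphi_s^\top B_{-S}^{1/2}$. Then $0\preceq\Gamma\preceq20I$ and $\mathrm{Tr}\,\Gamma\le i$. Consequently,
$$\sum_{s\in J}\Vert\varphi_s\Vert^2=\mathrm{Tr}(B_{-S}^{-1}\Gamma)\le\vartheta i+20\,\mathrm{Tr}(B_{-S}^{-1}-\vartheta I)_+\le\vartheta i+20\,(g(S)-\tau_{|S|}).$$
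The last step uses interlacing and $\kappa_{|S|+j}\le\vartheta$. Finally, average the inequality $\Vert h_s\Vert^2/a_s\le2\Vert b_s\Vert^2/a_s+2\Vert\varphi_s\Vert^2$ over $J$. ∎

### B. The Regularized Problem

Let $B=I+L/q$, and put
$$\theta=\kappa_{k+1},\qquad K_+=(K-\theta I)_+,\qquad K_-=(\theta I-K)_+.$$
Since $\mathrm{Tr}\,K-\mathrm{Tr}\,K_+=\tau_k+\theta k$, every set $S$ satisfies
$$g(S)=\tau_k+\theta(k-|S|)+\mathrm{Tr}(K_+P_S^\perp)+\mathrm{Tr}(K_-P_S). \tag{7}$$
A good set must therefore cover the eigenvectors above $\theta$ and avoid those below it.

Fix $\gamma\in(0,1)$ and define
$$\alpha=\frac{\gamma^2}{400},\qquad \beta=\frac{\alpha\,\mathrm e^{-40/\alpha}}{19},\qquad \theta_j=\gamma\beta^j,\qquad \theta_*=\theta_{\lceil1/\alpha\rceil},\qquad \eta=\frac\gamma{10}.$$
Let $\delta\in(0,\theta_*]$ be sufficiently small in terms of $\gamma$. Errors are measured in a unit $r\ge1$ such that
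$$\tau_k\le r,\quad\text{and at most } r \text{ of }\kappa_1,\dots,\kappa_k\text{ are less than }\gamma. \tag{8}$$

> **Algorithm 2: Select$(B,k,r,\gamma)$**
> 1. If $\theta<\theta_*$:
>    - Choose $0\le j<\lceil1/\alpha\rceil$ such that $[\theta_{j+1},\theta_j)$ contains at most $\alpha r$ eigenvalues of $K$.
>    - Let $\Pi$ be the spectral projection of $K$ for $[\theta_j,1]$, and return **Round**$(\Pi,\delta)$.
> 2. Let $\Pi_0$ be the spectral projection of $K$ for $[(1-\eta)\theta,1]$.
> 3. For $\ell=0,\dots,\lceil1/\eta\rceil$:
>    - Set $S_\ell=\textbf{Round}(\Pi_\ell,\delta)$ and $N_\ell=I-P_{S_\ell}\Pi_0P_{S_\ell}$.
>    - Let $\Pi_{\ell+1}$ be the spectral projection of $N_\ell$ for $[0,\eta]$.
> 4. Choose $\ell<\lceil1/\eta\rceil$ minimizing $|S_\ell|-|S_{\ell+1}|$, and set $S=S_\ell$.
> 5. While $|S|>k+\gamma r$, delete the node $s$ minimizing $\mathrm{Tr}(K_+P_{S-s}^\perp)$. Return $S$.

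The index $j$ in Step 1 exists by (8) and the pigeonhole principle. In Step 3, $\Pi_{\ell+1}$ is an approximate intersection of $\Pi_0$ with the span of $S_\ell$.

**Lemma IV.3.** Assume (8), and suppose that some $T$ of size $k$ has $g(T)\le\tau_k+\delta r$. With probability at least $1/2$, Algorithm 2 returns a set $S$ with
$$|S|\le k+\gamma r\qquad\text{and}\qquad g(S)\le\tau_k+\gamma r .$$

*Proof.* **Case 1: $\theta<\theta_*$.** Let $k_0=\mathrm{rank}\,\Pi$, and let $k_1$ count the eigenvalues that are at least $\theta_{j+1}$. Then
$$k_0\le k_1\le k,\qquad k_1-k_0\le\alpha r,\qquad k-k_1\le r.$$

For the analysis only, we shrink $T$ until it nearly fits in $\Pi$. Start with $T'=T$. While $i=|T'|-k_1$ exceeds $\alpha r$, delete a node supplied by Lemma IV.2 with $\vartheta=\theta_{j+1}$.

Since $\tau_{|T'|}\ge\tau_k$, each deletion multiplies $g(T')-\tau_k$ by at most $1+40/(\alpha r)$ and adds at most $18\theta_{j+1}$. There are at most $r$ deletions. As $\delta\le\theta_{j+1}$, we end with $|T'|\le k_0+2\alpha r$ and
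$$g(T')-\tau_k\le\mathrm e^{40/\alpha}(\delta+18\theta_{j+1})r\le\alpha\theta_jr .$$

By (7), $\mathrm{Tr}(K_+P_{T'}^\perp)\le\alpha\theta_jr$. Since $K_+\succeq(\theta_j/2)\Pi$,
$$D_{T'}(\Pi)=|T'|-k_0+\mathrm{Tr}(\Pi P_{T'}^\perp)\le4\alpha r .$$
Lemma III.3 gives $\mathbb E\,\Phi_{T'}(S)\le9\alpha r$, so $\Phi_{T'}(S)\le18\alpha r$ with probability at least $1/2$. In that event, (5) and $\tau_k\le r$ yield
$$g(S)\le\big(\sqrt{\tau_k+\alpha r}+\sqrt{18\alpha r}\big)^2\le\tau_k+(19\alpha+12\sqrt\alpha)r\le\tau_k+\gamma r .$$
Also $|S|=k_0\le k$.

**Case 2: $\theta\ge\theta_*$.** Write $d_\ell=|S_\ell|=\mathrm{rank}\,\Pi_\ell$. The matrix $N_\ell$ has eigenvalues in $[0,1]$ and is the identity on the range of $P_{S_\ell}^\perp$. Hence $d_{\ell+1}\le d_\ell$. All eigenvalues of $K$ belonging to $\Pi_0$ are at least $\theta/2$, so
$$0\le\theta(d_0-k)\le2\tau_k\le2r. \tag{9}$$

*Step A: every iterate nearly spans $T$.* By (7), both $\mathrm{Tr}(K_+P_T^\perp)$ and $\mathrm{Tr}(K_-P_T)$ are at most $\delta r$. From $K_-\succeq\eta\theta\,\Pi_0^\perp$ and $K\succeq\theta I-K_-$ we get
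$$D_T(\Pi_0)\le\frac{\delta r}{\eta\theta},\qquad D_T(P_{S_\ell})\le\frac{\Phi_T(S_\ell)+\delta r}{\theta}. \tag{10}$$
Next, $y^\top N_\ell y=\Vert P_{S_\ell}^\perp y\Vert^2+\Vert\Pi_0^\perp P_{S_\ell}y\Vert^2$. The triangle inequality and the definition of $\Pi_{\ell+1}$ give
$$\eta\,\Pi_{\ell+1}^\perp\preceq N_\ell\preceq2\Pi_0^\perp+3P_{S_\ell}^\perp. \tag{11}$$
Thus $D_T(\Pi_{\ell+1})\le\eta^{-1}\big(2D_T(\Pi_0)+3D_T(P_{S_\ell})\big)$.

Combine this with (10) and with Lemma III.3, applied conditionally on the earlier rounds. Both $1/\theta$ and the number of rounds are $O_\gamma(1)$. Induction therefore gives $\sum_\ell\mathbb E\,\Phi_T(S_\ell)=O_\gamma(\delta r)$. By Markov's inequality, (10) and (5), with probability at least $1/2$ we have
$$D_T(P_{S_\ell})=O_\gamma(\delta r),\qquad\mathrm{Tr}(K_+P_{S_\ell}^\perp)=O_\gamma(\delta r)\qquad\text{for all }\ell. \tag{12}$$
Assume this event from now on.

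*Step B: the chosen iterate avoids the small eigenvalues.* For small $\delta$, every iterate has $d_\ell\ge k-D_T(P_{S_\ell})\ge k-r$. By (9) and $\theta\le1$, the index chosen in Step 4 then satisfies
$$\theta(d_\ell-d_{\ell+1})\le3\eta r.$$

The sum of the $d_\ell$ smallest eigenvalues of $N_\ell$ is $\mathrm{Tr}(\Pi_0^\perp P_{S_\ell})$. We bound these eigenvalues in three groups.

- Those among the first $k$ sum to at most $\mathrm{Tr}(N_\ell P_T)$ by Ky Fan's principle. This is $O_\gamma(\delta r)$ by (10)–(12).
- Those with index in $(k,d_{\ell+1}]$ are at most $\eta$ each, and there are at most $d_0-k$ of them.
- The others are at most $1$ each, and there are at most $d_\ell-d_{\ell+1}$ of them.

On the range of $\Pi_0$, the matrix $K_-$ has trace at most $\eta\theta(d_0-k)$. On the orthogonal complement it is at most $\theta I$. Using (9),
$$\mathrm{Tr}(K_-P_{S_\ell})\le2\eta r+\theta\,\mathrm{Tr}(\Pi_0^\perp P_{S_\ell})\le7\eta r+O_\gamma(\delta r). \tag{13}$$

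*Step C: deletion preserves both properties.* Deleting nodes cannot increase $\mathrm{Tr}(K_-P_S)$. By Lemma IV.1, each deletion in Step 5 multiplies $\mathrm{Tr}(K_+P_S^\perp)+\mathrm{Tr}(K_+P_T^\perp)$ by at most $1+4/(\gamma r)$. There are at most $2r/\theta_*$ deletions by (9), so this sum remains $O_\gamma(\delta r)$.

If a deletion occurs, the final set has at least $k$ nodes. Otherwise $k-|S|\le D_T(P_S)=O_\gamma(\delta r)$. In both cases, (7) and (13) give
$$g(S)\le\tau_k+0.7\gamma r+O_\gamma(\delta r).$$
This is at most $\tau_k+\gamma r$ once $\delta$ is small enough in terms of $\gamma$. ∎

### C. Algorithm Design and Analyses

We now choose $r$ so that (8) holds and deleting one surplus node from a set of cost $O(\Lambda)$ adds only $O(\Lambda/r)$.

> **Algorithm 3: SpectralCFCM$(G,k,\epsilon)$**
> 1. Let $r$ be the largest integer in $[1,k]$ with $r/\lambda_{k+2-r}\le\Lambda$. The value $r=1$ always qualifies.
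> 2. Set $\omega=\epsilon/400$ and $q=\omega^2r/\Lambda$.
> 3. Set $S=\textbf{Select}(I+L/q,\,k,\,r,\,\omega^3)$.
> 4. Draw forest roots $Y$ as in Lemma II.2, and set $X=S\cup Y$.
> 5. While $|X|>k$, delete the node $s$ minimizing $f(X-s)$.
> 6. Add arbitrary nodes if $|X|<k$, and return $X$.

**Theorem IV.4.** For every $\epsilon\in(0,1)$ there is a $\delta(\epsilon)>0$ with the following property. Let $G$ be a connected weighted graph and $1\le k<n$, and suppose that $\mathrm{OPT}\le(1+\delta(\epsilon))\Lambda$. With probability at least $1-1/n$, the best of $O(\epsilon^{-1}\log n)$ runs of Algorithm 3 is a set $X$ of exactly $k$ nodes with
$$f(X)\le(1+\epsilon)\Lambda\le(1+\epsilon)\,\mathrm{OPT}.$$
On every input, the running time is $O_\epsilon(1)\cdot n^{O(1)}$.

*Proof.* Take $\delta$ from Lemma IV.3 for $\gamma=\omega^3$. The algorithm calls **Round** $O_\epsilon(1)$ times with $\zeta=\delta$, and all other steps take polynomial time.

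*Step 1: the hypotheses of Lemma IV.3.* Here $\kappa_i=q/(q+\lambda_i)$, so $\tau_k\le q\Lambda=\omega^2r$. We also have $\lambda_{k+1-r}<2r/\Lambda$. This follows from the maximality of $r$ if $r<k$, and from $\lambda_1=0$ if $r=k$. Thus
$$\kappa_i\ge\frac{\omega^2}{\omega^2+2}\ge\gamma\qquad\text{for }i\le k+1-r,$$
and (8) holds on every input.

Let $T$ be optimal for $f$. The eigenvalues of $L_{-T}^{-1}$ dominate $\lambda_{k+1}^{-1},\dots,\lambda_n^{-1}$ term by term. The map $x\mapsto qx/(1+qx)$ is $q$-Lipschitz on $[0,\infty)$, so
$$g(T)-\tau_k\le q(\mathrm{OPT}-\Lambda)\le\delta r .$$
With probability at least $1/2$, we therefore obtain $|S|\le k+\omega^3r$ and $g(S)\le(1+\omega)q\Lambda$.

*Step 2: removing the regularization.* Condition on such an $S$. Lemma II.2 gives $\mathbb Ef(S\cup Y)\le(1+\omega)\Lambda$ and $\mathbb E|Y|=g(S)\le2\omega^2r$. The nonnegative variable
$$f(S\cup Y)+\frac{\Lambda|Y|}{\omega r}$$
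thus has mean at most $(1+3\omega)\Lambda$. By Markov's inequality, it is at most $(1+4\omega)\Lambda$ with probability at least $\omega/2$. In that event,
$$f(X)\le(1+4\omega)\Lambda,\qquad|X|\le k+3\omega r .$$

*Step 3: restoring the budget.* While $|X|>k$, apply Lemma IV.2 to $B=L+tI$ with $i=r$ and $\vartheta=1/\lambda_{k+2-r}\le\Lambda/r$. Letting $t\to0$, we find a deletion that increases $f$ by at most $(18\Lambda+40f(X))/r$.

Each deletion therefore multiplies $\max\{f(X),\Lambda\}$ by at most $1+58/r$. There are at most $3\omega r$ deletions, and adding nodes cannot increase $f$. The output satisfies
$$f(X)\le(1+4\omega)\,\mathrm e^{174\omega}\Lambda\le(1+\epsilon)\Lambda .$$
One run succeeds with probability at least $\omega/4$, and repetition completes the proof. ∎

**Theorem IV.5.** There is an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following guarantee. For every connected weighted graph and every $1\le k<n$, it returns a set $S$ of exactly $k$ nodes such that, with probability at least $1-1/n$,
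$$C(S)\ge\frac1{2-c}\,\max_{|T|=k}C(T).$$

*Proof.* Let $\delta_0=\delta(1/2)\le1$ and $c=\delta_0/(1+\delta_0)\le1/2$. Run the algorithm of Theorem IV.4 with $\epsilon=1/2$. Also draw $O(\delta_0^{-1}\log n)$ independent samples as in (4). Return the set of least cost.

If $\mathrm{OPT}\le(1+\delta_0)\Lambda$, the first method gives ratio $3/2\le2-c$ with the stated probability. Otherwise, by Markov's inequality, with that probability some sample has cost at most
$$(2+\delta_0)\Lambda<\frac{2+\delta_0}{1+\delta_0}\,\mathrm{OPT}=(2-c)\,\mathrm{OPT}.\qquad∎$$

## V. Limits of Approximation

### A. The Eigenvalue Bound

The optimum in Theorem IV.5 cannot be replaced by the eigenvalue bound.

**Lemma V.1.** For every $k$, the ratio $\mathrm{OPT}/\Lambda$ can be arbitrarily close to $2$.

*Proof.* Connect $k$ disjoint unit edges by edges whose weights tend to zero. Then $\lambda_{k+1},\dots,\lambda_{2k}\to2$, so $\Lambda\to k/2$. A group that misses a unit edge has cost tending to infinity. A group with one node on each unit edge has cost tending to $k$. ∎

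### B. Hardness of Approximation

The following is a quantitative form of the vertex cover reduction in [1].

**Theorem V.2.** There is a constant $c'>0$ such that, unless $\mathrm P=\mathrm{NP}$, CFCM has no deterministic polynomial-time $(1+c')$-approximation, even on unweighted cubic graphs. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Minimum vertex cover on cubic graphs is NP-hard to approximate within some constant greater than $1$ [14]. Components can be treated separately, so let the graph be connected, with adjacency matrix $A$. Suppose that a set $S$ of size $k$ leaves $b$ edges uncovered. Then
$$f(S)=\sum_{j\ge0}\frac{\mathrm{Tr}\big((A_{-S})^j\big)}{3^{j+1}}\ge\frac{n-k}3+\frac{2b}{27},$$
with equality when $b=0$.

Try every $k$. When $k$ is the minimum size of a cover, $\mathrm{OPT}=(n-k)/3$ and $k\ge n/2$. A $(1+c')$-approximation then has $b\le4.5c'k$. Adding one endpoint of each uncovered edge gives a cover of size at most $(1+4.5c')k$. For small $c'$, this contradicts the stated hardness. ∎

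## VI. Related Work

**Group closeness and leader selection.** The guarantees in [1]–[3] rest on the supermodularity of $f$. Angriman *et al.* [5] point out that the guarantee of [1] is not a multiplicative approximation of the centrality. Theorems IV.4 and IV.5 are multiplicative.

**Column subset selection.** The view of $f$ as a projection error appears in Fornace and Lindsey [4] and in Yalamanchili and Bhaskara [6]. Combined with the theorem of Guruswami and Sinop [7], it gives factor $k$ with an exact budget, or a constant factor with proportionally more nodes. Those bounds compare with the best low-rank approximation. Our analysis also uses an optimal node group, as Lemma V.1 requires. The sampling distribution in Lemma III.1 is that of [10], [11].

**Forests and deletion.** The root process of Section II-D was studied by Avena and Gaudillière [8]. Regularized Laplacians and harmonic interpolation are central to the Markov chain compression theory of [15]. For $k$-median, greedy deletion is analyzed in [16], and Li and Svensson [17] remove a small budget overrun by a different method.

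## VII. Conclusion

CFCM can be approximated within a constant strictly below $2$ for every connected weighted graph and every budget, although the eigenvalue bound can be off by a factor of $2$. The reason is that instances on which this bound is nearly attained can be solved almost optimally. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor cannot be brought arbitrarily close to $1$ on general instances. It remains open to find a factor substantially below $2$, and to pass $2$ in nearly linear time.
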